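# The Exact Price of Fairness in Differentially Private Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized federated learning (PFL) is expected to be accurate, private, and fair, where fairness means uniform performance across clients. The tension among these goals has been analyzed for particular algorithms, such as DP-Ditto. This paper determines it over all protocols, with any number of rounds, that satisfy a fourth-moment stability condition. In the Bayesian linear model used to analyze DP-Ditto, we construct a private two-round protocol under which all $N$ clients have exactly the same risk, whatever their true models are. We prove that its gain over local training is optimal, including the leading constant, in every dimension. Privacy noise of variance $\sigma_u^2$ affects average accuracy only through $\sigma_u^2/N$, but under equal risks it enters as $\sigma_u^2\ln N$. Consequently, privacy and fairness can each be free and yet jointly remove almost all the benefit of collaboration. In fixed dimension, we also find the sharp frontier between accuracy and a vanishing variance of the risks. Finally, for arbitrary nonlinear models, we identify a threshold of order $\epsilon^{-1}\ln N$ records per client for private, exactly fair collaboration.

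**Index Terms.** Personalized federated learning, differential privacy, fairness, lower bounds.

## I. Introduction

Personalized federated learning (PFL) gives each client its own model while letting it benefit from the data of the others. Ditto [2] does so by pulling each personalized model toward a global one, and a main argument for it is that performance becomes more uniform across clients.

Zhao *et al.* [1] added differential privacy (DP) to Ditto and asked how convergence, privacy, and fairness constrain one another. They bounded the error of the resulting algorithm, DP-Ditto, and evaluated its fairness in a Bayesian linear model. They then tuned its number of rounds $T$ and its weighting coefficient $\lambda$, leaving nonlinear models for future work. An analysis of one algorithm, however, cannot tell whether the trade-off belongs to the algorithm or to the problem.

This paper answers that question. We measure accuracy by the *gain*, the reduction in risk relative to local training. Let $d$ be the model dimension, $\kappa^2$ the per-coordinate variance of the local estimates across the population, and $\sigma_u^2$ the noise variance that expresses the privacy budget. The contributions are as follows.

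- **Exact fairness is achievable.** A private two-round protocol gives all clients identical risks for every configuration of true models. Its gain is arbitrarily close to $4j^2/M^2$, where $j$ is the first positive zero of the Bessel function $J_{d/2-1}$ and $M$ is an explicit radius with $M^2\asymp d\kappa^2+(\kappa^2+\sigma_u^2)\ln N$.
- **This gain is optimal.** No stable private protocol does better, whatever its mechanism or number of rounds. Allowing risks to differ by $\Delta$ adds at most $\Delta$ to the gain.
- **The variance frontier is determined.** For fixed $d$, if the risks may have variance $v\to0$, the optimal gain is asymptotically $4j^2/\min\{c_\zeta\ln(1/v),\,2(\kappa^2+\sigma_u^2)\ln N\}$ with an explicit constant $c_\zeta$. DP-Ditto gains only $O(v^{1/4})$.
- **Nonlinear models have a threshold.** With $(1-\eta)\epsilon^{-1}\ln N$ records per client, exact fairness and record-level DP exclude any asymptotic improvement on the least favorable local risk. Conversely, $O(\epsilon^{-1}\ln N)$ held-out records suffice to equalize any privately trained classifiers exactly.

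Section II reviews earlier work and Section III fixes the framework. Section IV presents the protocol, and Section V gives the converses and the trade-off. Section VI compares the results with DP-Ditto, and Section VII concludes. Proofs are in the Appendix.

## II. Related Work

### A. Personalization

Hierarchical Bayesian models are a standard setting for PFL [1], [2], [4], [5]. It is classical that shrinkage can hurt atypical units, and Efron and Morris [6] showed how to limit the harm; see [7] for recent work. These methods bound the largest risk but do not equalize the risks. Bickel [8] and Berkhin and Levit [9] showed that the minimax gain for one Gaussian mean in a large ball is governed by a Dirichlet eigenvalue. Our shrinkage rule, and the appearance of $j$, come from their work.

### B. Privacy

Privacy–accuracy trade-offs for personalization were studied in [4], [5], [10], and lower bounds for multi-round private federated estimation appear in [11]. These results impose no constraint that ties the clients' risks together. We use concentrated DP [12] in its metric form [13].

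### C. Fairness

The variance of performance across clients was used as a fairness measure in [3], [2]. The closest work is [1], which optimizes it under DP within a one-parameter family. For a single classifier and demographic groups, Cummings *et al.* [14] proved that pure DP and exact fairness preclude nontrivial accuracy. Sanyal *et al.* [15] proved lower bounds for long-tailed data, and Xue and Yu [16] studied disparity control under federated DP. We know of no earlier algorithm-independent characterization for equality of risk among personalized clients.

Our proofs borrow several tools: the identities of Stein [17] and Brown [18], Gaussian data splitting [19], the product structure of interactive protocols [20], truncated second moments [21], the splitting of a shift between noise sources [22], and the Hermite diagonalization used in empirical Bayes lower bounds [23]. Theorem 4(b) is in the spirit of a Bernoulli factory [24].

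## III. Framework of PFL

### A. PFL

We use the linear regression model of [1, Sec. V], in which the designs are orthogonal. The local least-squares estimate $x_n$ is sufficient for the true model $\theta_n$ of client $n$. After scaling its error variance to one,

$$\theta_n\sim G=\mathcal N(\omega,\zeta^2I_d),\qquad x_n\mid\theta_n\sim\mathcal N(\theta_n,I_d),\tag{1}$$

independently over $n=1,\dots,N$. The center $\omega\in\mathbb R^d$ is unknown, and the heterogeneity $\zeta>0$ is fixed and known.

A *protocol* has finitely many rounds, in which the server and the clients speak in turn. Each message depends on earlier messages and on the sender's own data and random coins. All messages form the transcript $\Pi$. Client $n$ computes its personalized model $\varpi_n$ from its data, its coins, and $\Pi$. Its risk at $\theta=(\theta_1,\dots,\theta_N)$ is

$$R_n(\theta)=\mathbb E\big[\|\varpi_n-\theta_n\|^2\mid\theta\big].$$

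**Definition 1 (Gain and fairness).** The gain, the risk variance, and the risk gap of a protocol are

$$\Gamma=\inf_\omega\Big(d-\frac1N\sum_n\mathbb ER_n\Big),\qquad V=\sup_\omega\mathbb E\,\mathrm{var}_N[R_n],\qquad \Delta=\sup_\theta\max_{n,i}|R_n-R_i|,$$

where $\mathrm{var}_N$ is the empirical variance across clients. The protocol is *exactly fair* if $\Delta=0$.

In [1], $\mathrm{var}_N$ is applied to the realized errors. That quantity has expectation at least $2d(1-1/N)\zeta^4/(1+\zeta^2)^2$ for every algorithm, because the $\theta_n$ remain independent Gaussians given all the data. Definition 1 averages out this sampling luck and keeps the systematic differences between clients.

### B. Threat Model

As in [1], the server is untrusted and sees every message. Personalized models stay with their owners.

**Definition 2 (Privacy).** A protocol is *$\sigma_u$-private* if, whenever the data $x$ and $x'$ differ only at client $n$, the Rényi divergences between the transcripts satisfy

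$$D_\alpha\big(\Pi(x)\,\|\,\Pi(x')\big)\le\frac{\alpha\|x_n-x_n'\|^2}{2\sigma_u^2}\qquad\text{for all }\alpha>1.\tag{2}$$

The value $\sigma_u=0$ means no constraint.

This is the guarantee of one upload of $x_n$ with noise variance $\sigma_u^2$, or of $T$ uploads with variance $T\sigma_u^2$. For sensitivity $\Delta s$, it gives $\rho$-concentrated DP with $\rho=(\Delta s)^2/(2\sigma_u^2)$, and hence $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [12]. The mechanism need not be Gaussian.

**Definition 3 (Stability).** For $K\ge1$, a protocol is *$K$-stable* if $\mathbb E[\|\varpi_n-x_n\|^4\mid x]\le K^2d^2$ for all $n$ and $x$.

Stability holds, for example, if the correction to the local estimate is clipped at $\sqrt{Kd}$. It excludes protocols that equalize risks by inflicting enormous losses with tiny probability. Our converses for model (1) use this condition.

### C. Asymptotic Regime

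**Assumption 1.** As $N\to\infty$, the parameters $d$ and $\sigma_u$ may vary with $N$, subject to $\sigma_u^2=o(N)$ and $\sigma_u^2\le d\,N^{o(1)}$.

| Notation | Definition |
|---|---|
| $\kappa^2$, $\sigma_t^2$ | $1+\zeta^2$ and $\kappa^2+\sigma_u^2$ |
| $\ell$, $r_0$ | $\ln N$ and $\kappa\sqrt d$ |
| $j=j_1<j_2<\cdots$ | Positive zeros of $J_{d/2-1}$ |
| $\varphi$, $f_0$ | Densities of $\mathcal N(0,I_d)$ and $\mathcal N(0,\kappa^2I_d)$ |
| $I(f)$ | Fisher information $\int\lVert\nabla f\rVert^2/f$ |
| $\Gamma_{\rm B}$ | $d/\kappa^2$, the Bayes gain when $\omega$ is known |

No protocol has gain above $\Gamma_{\rm B}$. We use the classical facts that $j\le2d$ and that $2j/d\to1$ as $d\to\infty$ [25, Ch. XV].

For $r>0$ and $z\in\mathbb R$, let

$$J(r)=\frac{r^2-r_0^2}{2\kappa^2}-d\ln\frac r{r_0},\qquad\Phi(r,z)=J(r)+\frac{z^2}2.$$

The central quantities of this paper are

$$M=\max\{r+\sigma_uz:\Phi(r,z)\le\ell\},\qquad\Gamma_0=\frac{4j^2}{M^2}.\tag{3}$$

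The radius $M$ is the large-deviation approximation to the largest of $N$ noisy distances $\|x_n-\omega\|+\sigma_uz_n$, with $z_n$ standard normal. It satisfies

$$\max\{r_0+\sigma_u\sqrt{2\ell},\ \sigma_t\sqrt{2\ell}\}\le M\le r_0+\sigma_t\sqrt{2\ell}.\tag{4}$$

The upper bound follows from $J(r)\ge(r-r_0)^2/(2\kappa^2)$. The lower bounds follow from the feasible points $(r_0,\sqrt{2\ell})$ and $(\max\{r_0,\kappa^2\sqrt{2\ell}/\sigma_t\},\ \sigma_u\sqrt{2\ell}/\sigma_t)$. Under Assumption 1, $M^2/d=N^{o(1)}$, so $\Gamma_0\ge d\,N^{-o(1)}$.

## IV. Accuracy of Exactly Fair Private PFL

### A. An Equalizing Shrinkage Rule

By Stein's identity, the estimator $x+h(x)$ improves on $x$ by $\mathbb EH(x)$, where $H=-\|h\|^2-2\,\mathrm{div}\,h$. We first make $H$ constant on a ball.

**Lemma 1.** Let $A>0$ and $0<\eta\le1/2$, and put

$$g=\frac{4j^2}{(1+\eta)^2A^2},\qquad B=\frac{4g}{\eta^2}.$$

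There is a Lipschitz field $h:\mathbb R^d\to\mathbb R^d$ with $\|h\|^2\le B$, $|H|\le B$, and $H=g$ on $\{\|x\|\le A\}$.

*Proof:* See Appendix A.

### B. The Protocol

A client outside the ball does not receive the gain $g$. Exact fairness requires every other client to match its loss, although its location is private. Algorithm 1 makes every risk the same function of one probability, namely that some noisy distance exceeds $A$.

**Algorithm 1 (Exactly fair private PFL).** Set $A=(1+\eta)M$, take $g,B,h,H$ from Lemma 1, and put

$$\sigma_1^2=\sqrt{N\max\{\sigma_u^2,M^2/d\}},\qquad\tau^2=1+\sigma_1^{-2},\qquad\sigma_2=\frac{\tau^2\sigma_u}{\sqrt{1-\sigma_u^2/\sigma_1^2}}.$$

Below, $\nu_n,\nu_n'\in\mathbb R^d$ and $z_n\in\mathbb R$ are independent standard Gaussians.

1. *Round 1.* Client $n$ uploads $\tilde x_n=x_n+\sigma_1\nu_n$ and keeps $\check x_n=x_n-\nu_n/\sigma_1$. The server broadcasts $\tilde\omega=\frac1N\sum_n\tilde x_n$.
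2. *Round 2.* Client $n$ sets $u_n=\check x_n-\tilde\omega$ and uploads $y_n=\|u_n\|+\sigma_2z_n$. The server tells each client whether all the other uploads are at most $A$.
3. *Equalization.* With the probability taken over a fresh standard Gaussian $z$ only, client $n$ computes
$$S_n=-(g+2B)+2(g+B)\,\mathbf 1\Big\{\max_{i\ne n}y_i\le A\Big\}\,\mathbb P_z\big(\|u_n\|+\sigma_2z\le A\big).$$
4. *Output.* $\varpi_n=\check x_n+\tau^2h(u_n)+\tau^2\sqrt{(H(u_n)-S_n)/d}\;\nu_n'$.

The field $h$ is radial and points inward. Step 4 is therefore a Ditto-type pull toward the global model, with a data-dependent coefficient, followed by a calibrated perturbation.

**Theorem 1.** Fix $0<\eta\le1/2$. Under Assumption 1 and for large $N$, Algorithm 1 is well defined, $\sigma_u$-private, and $K$-stable with $K$ depending only on $\eta$. For every $\theta$ and every $n$,

$$R_n(\theta)=d\tau^2-\tau^4\Big[g-2(g+B)\,\mathbb P\big(\max_iy_i>A\mid\theta\big)\Big].\tag{5}$$

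In particular, it is exactly fair. Its gain satisfies $\Gamma\ge(1-o(1))(1+\eta)^{-4}\,\Gamma_0$.

*Proof:* See Appendix B.

Equality of the risks does not depend on the population being Gaussian; only the gain does. Equality also has a cost for typical clients. If one client is very far from the rest, all of them share its loss and can do worse than local training.

## V. Fairness Limits of Private PFL

### A. Converse for All Protocols

The converse replaces one client by an atypical client who can gain little. If the transcript cannot reveal the replacement, fairness forces everyone to gain little even when nobody was replaced. The first lemma holds in any statistical model.

**Lemma 2.** Suppose the clients' private variables $W_n$ (true model, data, and coins) are independent. Let $\xi_i\ge0$ be a function of $W_i$ with mean one. Put $\Lambda_i=\mathbb E[\xi_i\mid\Pi]$ and $\bar\Lambda_n=\frac1{N-1}\sum_{i\ne n}\Lambda_i$.

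(a) If $i\ne n$ and $Z$ is a function of $(W_n,\Pi)$ with $\mathbb E[\xi_i|Z|]<\infty$, then $\mathbb E[\xi_iZ]=\mathbb E[\Lambda_iZ]$.

(b) For $L\ge1$ and $\beta=\max_i\mathbb E(\Lambda_i-L)_+$,
$$\mathbb E|\bar\Lambda_n-1|\le2\sqrt{\frac L{N-1}+2\beta}.$$

*Proof:* See Appendix C.

For the converses in model (1), it suffices to take $\omega=0$. Given a density $f$, set $\xi_i=f(x_i)/f_0(x_i)$ and define its *detectability* by $\mathcal D(f)=\max_n\mathbb E|\bar\Lambda_n-1|$. Note that $\mathcal D(f)\le\mathcal D(f')+\|f-f'\|_1$.

**Lemma 3.** Let $w\in L^1(G)$, possibly signed, be such that $f(x)=\int\varphi(x-\vartheta)w(\vartheta)G(d\vartheta)$ is an almost everywhere positive probability density. Every $K$-stable protocol satisfies

$$\Gamma\le I(f)+6Kd\sqrt{\mathcal D(f)}+\mathcal E,\tag{6}$$

where one may take $\mathcal E=\Delta$ if $w\ge0$, and $\mathcal E=2\sqrt V\,\|w\|_{L^2(G)}$ if $w\in L^2(G)$.

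*Proof:* See Appendix D.

**Theorem 2.** Fix $K$. Under Assumption 1, every $K$-stable, $\sigma_u$-private protocol satisfies

$$\Gamma\le\Delta+(1+o(1))\,\Gamma_0,$$

uniformly over protocols and their numbers of rounds.

*Proof:* See Appendix E.

Thus $\Gamma_0$ is the optimal exactly fair gain. It cannot be exceeded asymptotically for any fixed $K$, and it is approached as $K$ grows. Rounds beyond the second do not improve it.

### B. Accuracy-Privacy-Fairness Trade-off

**Corollary 1.** Under Assumption 1, $\Gamma_0/\Gamma_{\rm B}\to1$ if and only if $(\kappa^2+\sigma_u^2)\ln N=o(d)$. Moreover,

$$\Gamma_0\sim\frac{2j^2}{(\kappa^2+\sigma_u^2)\ln N}\quad\text{if }d=o(\ln N),$$

$$\Gamma_0\sim\Gamma_{\rm B}\Big(1+\frac{\sigma_u}{\kappa}\sqrt{\frac{2\ln N}d}\Big)^{-2}\quad\text{if }\ln N=o(d).$$

*Proof:* Both formulas and the "if" direction follow from (4) and $2j/d\to1$. Conversely, suppose $\Gamma_0/\Gamma_{\rm B}\to1$. Since $M\to\infty$, we must have $d\to\infty$, and then $M/r_0\to1$. By (4), $\sigma_u^2\ell=o(d)$. Also $\ell\le J(M)=o(d)$. ∎

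We next allow a positive risk variance. Define

$$s=\frac1{\sqrt{1+2\zeta^2}},\qquad c_\zeta=\frac1{s\,\mathrm{artanh}\,s},$$

$$M_v^2=\min\Big\{c_\zeta\ln\frac1v,\ 2(\kappa^2+\sigma_u^2)\ln N\Big\},\qquad\Gamma^\star(v)=\frac{4j^2}{M_v^2},\tag{7}$$

with $\ln(1/0)=\infty$.

**Theorem 3.** Fix $d$, let Assumption 1 hold, and let $0\le v=v_N\to0$.

(a) For fixed $K$, every $K$-stable, $\sigma_u$-private protocol with $V\le v$ has $\Gamma\le(1+o(1))\Gamma^\star(v)$.

(b) For every $\eta'>0$ there is a $K$ such that, for large $N$, some $K$-stable, $\sigma_u$-private protocol with at most two rounds has $V\le v$ and $\Gamma\ge(1-\eta')\Gamma^\star(v)$.

*Proof:* See Appendix F.

The frontier has a transition at $v=N^{-2(\kappa^2+\sigma_u^2)/c_\zeta}$. Above this value, one round is optimal and privacy is free to first order. Below it, privacy enters the gain, and exact fairness costs nothing further.

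One might expect the radius to be $\zeta\sqrt{2\ln(1/v)}$, which covers all but about a fraction $v$ of the population. In fact $c_\zeta>2\zeta^2$. Our proof reaches the larger constant by allowing a signed weight $w$ in Lemma 3.

### C. Nonlinear Models

Now let client $n$ hold $b$ i.i.d. records from a distribution $P_n$ in an arbitrary class $\mathcal P$. Let the loss $F(\varpi,P)$ take values in $[0,1]$. Put $R_n=\mathbb EF(\varpi_n,P_n)$, and let $\Delta$ be the largest risk gap over $\mathcal P^N$. Let $R_{\rm loc}$ be the supremum, over finitely supported priors on $\mathcal P$, of the Bayes risk of a client learning alone. Privacy here is ordinary record-level $(\epsilon,\delta)$-DP.

**Theorem 4.**

(a) If the transcript is $(\epsilon,\delta)$-DP, then for every configuration $(P_1,\dots,P_N)$ and every client $n$,
$$R_n\ge R_{\rm loc}-\Delta-\sqrt{e^{b\epsilon}\Big(\frac1{N-1}+2b\delta\Big)}.$$

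(b) Consider classification, with abstention counted as an error, and let $0<\delta<1$. Suppose a protocol produces classifiers with accuracies $\mu_1,\dots,\mu_N$, and that its transcript and classifiers together are $(\epsilon,\delta)$-DP. Suppose each client has $b'$ unused records. Then one more round preserves $(\epsilon,\delta)$-DP and gives all clients exactly the same expected accuracy, which is at least
$$\mathbb E\min_n\mu_n-\sqrt{\frac{\ln N}{2b'}}-\frac{2\lceil\epsilon^{-1}\ln(1/\delta)\rceil}{b'}.$$

*Proof:* See Appendix G.

Fix $\epsilon\le1$ and take $\delta=N^{-2}$. If $b\le(1-\eta)\epsilon^{-1}\ln N$, an exactly fair protocol has risk at least $R_{\rm loc}-o(1)$, even when all clients share one distribution. With $O(\epsilon^{-1}\ln N)$ held-out records, everyone can be given the accuracy of the worst-off client, up to any prescribed constant.

## VI. Comparison With DP-Ditto

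In model (1), DP-Ditto outputs $(1-\alpha_0)x_n+\alpha_0\tilde\omega$, where $\alpha_0\in[0,1]$ is determined by $\lambda$ and $\tilde\omega$ averages uploads with noise variance $\sigma_u^2$ [1, Lemma 3]. Its risk is $\alpha_0^2\|\theta_n-\bar\theta\|^2$ plus a term common to all clients, where $\bar\theta=\frac1N\sum_i\theta_i$. A direct computation gives

$$V=2d\zeta^4\alpha_0^4\Big(1-\frac1N\Big)\Big(1-\frac2N\Big),$$

$$\Gamma=2\alpha_0d\Big(1-\frac1N\Big)-\alpha_0^2d\Big[\kappa^2\Big(1-\frac1N\Big)+\frac{\sigma_u^2}N\Big].$$

*1) Impact of the fairness requirement.* For $N\ge3$, DP-Ditto is exactly fair only if it does not collaborate. For fixed $d$, its gain at variance $v$ is $O(v^{1/4})$, while the optimum is of order at least $1/\ln(1/v)$.

*2) Impact of the privacy budget.* Without a fairness constraint, DP-Ditto attains $(1-o(1))\Gamma_{\rm B}$ whenever $\sigma_u^2=o(N)$. Take $d=\sigma_u^2=\lceil\sqrt N\rceil$. Together with Corollary 1, this gives:

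| Requirement | Optimal fraction of $\Gamma_{\rm B}$ |
|---|---|
| Privacy only | $1-o(1)$ |
| Exact fairness only | $1-o(1)$ |
| Both | $(1+o(1))\,\kappa^2/(2\ln N)$ |

The three-way trade-off is therefore a property of the problem, and it cannot be inferred from the costs of the two requirements separately.

## VII. Conclusion

We have determined the optimal gain of stable, private, exactly fair PFL in the Bayesian linear model, with its leading constant in every dimension. We have also found the sharp variance frontier in fixed dimension and a sample threshold for general models. The obstruction under exact fairness is that a protocol must respond to a single atypical client, whom privacy conceals. The sharp frontier for positive variance in growing dimension remains open, as does the sharp constant for one-round protocols in growing dimension.

## Appendix

Positive constants $c,C$ may depend on the parameters held fixed, but not on $N$.

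### A. Proof of Lemma 1

Let $\Psi(t)=\prod_l(1-t^2/j_l^2)$, a constant multiple of $t^{1-d/2}J_{d/2-1}(t)$. We use Rayleigh's identity $\sum_lj_l^{-2}=1/(2d)$ [25, Ch. XV].

The function $\psi(x)=\Psi(\sqrt g\,\|x\|/2)$ is positive on $\{\|x\|\le A\}$ and satisfies $\nabla^2\psi=-(g/4)\psi$. On this ball, set $h=2\nabla\psi/\psi$. Then $H=-4\nabla^2\psi/\psi=g$.

Write $h(x)=-a(\|x\|)\,x/\|x\|$. For $r\le A$ we have $gr^2/4\le j^2/(1+\eta)^2$. Since $1-(1+\eta)^{-2}\ge\eta$,

$$0\le a(r)=\sum_l\frac{gr}{j_l^2-gr^2/4}\le\frac{gr}{2d\eta}.$$

Hence $a(r)^2\le gj^2/(d\eta)^2\le B$.

For $r>A$, set $a(r)=a(A)$. The resulting field is Lipschitz, and outside the ball

$$H=-a(A)^2+\frac{2(d-1)a(A)}r\in[-B,\ g/\eta]\subset[-B,B].\qquad∎$$

### B. Proof of Theorem 1

Assumption 1 gives $\sigma_1^2=o(N)$, $\sigma_u=o(\sigma_1)$, and $d/\sigma_1^2=o(\Gamma_0)$. Thus $\tau\to1$ and $\sigma_2=(1+o(1))\sigma_u$.

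*The output is well defined and stable.* Always $S_n\le g$, so $S_n\le H(u_n)$ when $\|u_n\|\le A$. When $\|u_n\|>A$, the probability in Step 3 is at most $1/2$, so $S_n\le-B\le H(u_n)$. In both cases $H(u_n)-S_n\le4B$. Since $M^2\ge d$ and $j\le2d$, we have $B\le64d/\eta^2$. Each of the three terms of $\varpi_n-x_n$ therefore has conditional fourth moment $O(d^2/\eta^4)$.

*Privacy.* Given the first-round messages,
$$u_n=\tau^2x_n-\tilde x_n/\sigma_1^2-\tilde\omega.$$
Thus $y_n$ is a $\tau^2$-Lipschitz function of $x_n$ plus Gaussian noise, and the other second-round uploads do not depend on $x_n$. Adaptive composition [12] gives (2), because $\sigma_1^{-2}+\tau^4\sigma_2^{-2}=\sigma_u^{-2}$.

*Fairness.* Given $\theta$, the vectors $\tilde x_n$ and $\check x_n$ are jointly Gaussian and uncorrelated. Hence $\check x_n\sim\mathcal N(\theta_n,\tau^2I_d)$ is independent of $\tilde\omega$. Stein's identity gives

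$$\mathbb E\big[\|\check x_n+\tau^2h(u_n)-\theta_n\|^2\mid\theta\big]=d\tau^2-\tau^4\,\mathbb E[H(u_n)\mid\theta].$$

Adding the variance of the last term in Step 4,

$$R_n(\theta)=d\tau^2-\tau^4\,\mathbb E[S_n\mid\theta].\tag{8}$$

The variable $z_n$ is independent of $(u_n,(y_i)_{i\ne n})$. Therefore the product of the indicator and the probability in Step 3 has expectation $\mathbb P(\max_iy_i\le A\mid\theta)$. This proves (5).

*Gain.* Under (1), $u_n\sim\mathcal N(0,\kappa_N^2I_d)$ for every $\omega$, where

$$\kappa_N^2=\zeta^2\Big(1-\frac1N\Big)+\tau^2+\frac{1+\sigma_1^2}N\to\kappa^2.$$

Put $r=\kappa\|u_n\|/\kappa_N$. Then $y_n\le(1+o(1))(r+\sigma_u|z_n|)$.

The function $\Phi$ is convex, even in $z$, and zero at $(r_0,0)$. Hence $\Phi(r,z_n)\le(1+\eta/2)\ell$ implies $r+\sigma_u|z_n|\le(1+\eta/2)M$, and so $y_n\le A$ for large $N$.

By the chi-square and Gaussian Chernoff bounds, each of the independent variables $J(r)$ and $z_n^2/2$ exceeds $y$ with probability at most $2e^{-y}$. Thus $\mathbb Ee^{\gamma\Phi(r,z_n)}$ is bounded uniformly in $d$ for each $\gamma<1$. Markov's inequality with $\gamma=(1+\eta/4)/(1+\eta/2)$ and a union bound give

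$$\mathbb P\big(\max_ny_n>A\big)\le CN^{-\eta/4}.$$

By (5), $\Gamma=(1-o(1))g-d/\sigma_1^2$, and $g=(1+\eta)^{-4}\Gamma_0$. ∎

### C. Proof of Lemma 2

Treat the server's coins as one more private variable. Given the past messages, a new message is a function of a single private variable. By induction, the private variables remain conditionally independent given $\Pi$. This proves (a), and it also gives $\mathbb E[\Lambda_i\Lambda_{i'}]=\mathbb E[\xi_i\xi_{i'}]=1$ for $i\ne i'$.

Let $\Lambda'$ be the average of $\min\{\Lambda_i,L\}$ over $i\ne n$. Then $\mathbb E\Lambda'\ge1-\beta$ and $\mathbb E\Lambda'^2\le1+L/(N-1)$. Hence

$$\mathbb E(\Lambda'-1)^2\le\frac L{N-1}+2\beta.$$

Finally, $\mathbb E|\bar\Lambda_n-\Lambda'|\le\beta\le\sqrt{2\beta}$, since $\beta\le1$. This proves (b). ∎

### D. Proof of Lemma 3

Put $h_n=\varpi_n-x_n$ and

$$Z_n=\|x_n-\theta_n\|^2-\|\varpi_n-\theta_n\|^2=-\|h_n\|^2+2\langle h_n,\theta_n-x_n\rangle.$$

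Then $\mathbb E[Z_n\mid\theta]=d-R_n(\theta)$. Stability and $\mathbb E\|x_n-\theta_n\|^4\le3d^2$ give

$$\mathbb E[Z_n^2\mid\theta]\le2K^2d^2+8\sqrt3\,Kd^2\le16K^2d^2.$$

The same argument gives $\mathbb E[\xi_iZ_n^2]\le16K^2d^2$ for $i\ne n$, because weighting by $\xi_i$ changes only the distribution of client $i$. By Lemma 2(a) and the Cauchy–Schwarz inequality,

$$\big|\mathbb E[(1-\bar\Lambda_n)Z_n]\big|\le\sqrt{\mathcal D(f)\,\mathbb E[(1+\bar\Lambda_n)Z_n^2]}\le6Kd\sqrt{\mathcal D(f)}.\tag{9}$$

Given $x_i$, the model $\theta_i$ is independent of all other variables, and

$$\mathbb E[w(\theta_i)\mid x_i]=\xi_i,\qquad\mathbb E[w(\theta_i)(\theta_i-x_i)\mid x_i]=\xi_i\nabla\ln f(x_i).$$

It follows that $\mathbb E[w(\theta_i)Z_n]=\mathbb E[\Lambda_iZ_n]$ for $n\ne i$. Since $\xi_i\ge0$, it also follows that

$$\mathbb E[w(\theta_i)Z_i]=\mathbb E\big[\xi_i\big(-\|h_i\|^2+2\langle h_i,\nabla\ln f(x_i)\rangle\big)\big]\le I(f).$$

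Therefore

$$\mathbb E[\Lambda_iZ_n]\le I(f)+\mathbb E[w(\theta_i)(R_i-R_n)].$$

Average this over ordered pairs $i\ne n$ and apply (9). If $w\ge0$, the last term is at most $\Delta$, because $\mathbb Ew(\theta_i)=1$. For $w\in L^2(G)$, use the Cauchy–Schwarz inequality and the fact that the average of $(R_i-R_n)^2$ equals $\frac{2N}{N-1}\mathrm{var}_N[R_n]\le4\,\mathrm{var}_N[R_n]$. ∎

### E. Proof of Theorem 2

*A criterion for undetectability.* Fix $\alpha>1$ and $0<\eta<1$. Suppose $f$ is the density of $U(x)$ for a map $U$ and $x\sim\tilde f$, and that

$$\frac1{\alpha-1}\ln\mathbb E_{\tilde f}\exp\Big\{(\alpha-1)\Big[\ln\frac{\tilde f(x)}{f_0(x)}+\frac{\alpha\|U(x)-x\|^2}{2\sigma_u^2}\Big]\Big\}\le\Big(1-\frac\eta2\Big)\ell.\tag{10}$$

When $\sigma_u=0$, the map $U$ will be the identity and the second term in the bracket is omitted. We claim that $\mathcal D(f)\le CN^{-c}$.

Compare two experiments. In the first, $x\sim\tilde f$ and client $i$ runs the protocol on $U(x)$. In the second, $x\sim f_0$ and client $i$ runs it on $x$. The other clients follow (1) in both. By (2), the Rényi divergence between the joint laws of $x$, the other data, and $\Pi$ is at most the left side of (10). Data processing gives

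$$\mathbb E\Lambda_i^\alpha\le N^{(\alpha-1)(1-\eta/2)}.$$

By convexity, this bound also holds for mixtures of such densities $f$. Take $L=N^{1-\eta/4}$. Then $\beta\le L^{1-\alpha}\max_i\mathbb E\Lambda_i^\alpha\le N^{-(\alpha-1)\eta/4}$, and Lemma 2(b) proves the claim, for mixtures as well.

Since $\Gamma_0\ge dN^{-o(1)}$, the middle term of (6) is then $o(\Gamma_0)$. It remains to find such an $f$ with $w\ge0$ and $I(f)\le(1+o(1))(1-\eta)^{-2}\Gamma_0$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $d=o(\ell)$.* Put $R^2=2(1-\eta)\sigma_t^2\ell$. Let $q$ be the density proportional to $\Psi(j\|u\|/R)^2$ on $\{\|u\|\le R\}$. Its square root is a Dirichlet eigenfunction of the ball, so $I(q)=4j^2/R^2$.

Take $w=d(G*q)/dG\ge0$, so that $f=f_0*q$. Convolution does not increase Fisher information. By (4),

$$I(f)\le\frac{4j^2}{R^2}=\frac{1+o(1)}{1-\eta}\,\Gamma_0.$$

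The density $f$ is a mixture of the laws $\mathcal N(u,\kappa^2I_d)$ with $\|u\|\le R$. For each of them, choose

$$\tilde f=\mathcal N(\kappa^2u/\sigma_t^2,\ \kappa^2I_d),\qquad U(x)=x+\sigma_u^2u/\sigma_t^2.$$

The left side of (10) equals $\alpha\|u\|^2/(2\sigma_t^2)\le\alpha(1-\eta)\ell$. Thus (10) holds with $\alpha=1+\eta/2$.

*Case 2: $d\ge c_1\ell$ for a constant $c_1>0$.* Let $(r,z)$ attain the maximum in (3), with $r\ge r_0$ and $z\ge0$. Put

$$r'=r_0+(1-\eta)(r-r_0),\qquad z'=(1-\eta)z,\qquad M'=r'+\sigma_uz'.$$

Then $M'\ge(1-\eta)M$, and $\Phi(r',z')\le(1-\eta)\ell$ by convexity.

Let $f$ be the density of $\mathcal N(0,(M'^2/d)I_d)$. Since $M'^2/d\ge\kappa^2$, it arises from a Gaussian prior, so $w\ge0$. As $d\to\infty$ in this case,

$$I(f)=\frac{d^2}{M'^2}\le\frac{1+o(1)}{(1-\eta)^2}\,\Gamma_0.$$

Choose $\tilde f=\mathcal N(0,(r'^2/d)I_d)$ and $U(x)=(M'/r')x$. With $Q=\|x\|^2/r'^2\sim\chi_d^2/d$, the bracket in (10) equals

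$$J(r')+\frac{\alpha z'^2}2+D(Q-1),\qquad D=\frac{r'^2-r_0^2}{2\kappa^2}+\frac{\alpha z'^2}2.$$

We have $r'\le r_0+\kappa\sqrt{2\ell}$. For $\alpha\le2$, this gives $0\le D\le\sqrt{2d\ell}+3\ell$, so $D\le Cd$ and $D^2/d\le C\ell$. Moreover, $\ln\mathbb Ee^{y(Q-1)}\le2y^2/d$ for $0\le y\le d/4$. For a sufficiently small constant $\alpha-1$, the left side of (10) is therefore at most

$$\alpha(1-\eta)\ell+2C(\alpha-1)\ell\le(1-\eta/2)\ell.$$

In both cases, Lemma 3 gives $\Gamma\le\Delta+(1+o(1))(1-\eta)^{-2}\Gamma_0$. Since $\eta$ is arbitrary, the theorem follows. ∎

### F. Proof of Theorem 3

Fix $0<\eta\le1/2$.

*Step 1: Hermite functions.* Let $\psi_k$ be the orthonormal Hermite functions on $\mathbb R$. They satisfy $|\psi_k|\le1$ [27], and for $0<t<1$ Mehler's formula [26] reads

$$\sum_kt^k\psi_k(x)\psi_k(y)=\frac1{\sqrt{\pi(1-t^2)}}\exp\Big(-\frac{(1+t^2)(x^2+y^2)-4txy}{2(1-t^2)}\Big).$$

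For a multi-index $k$, put $e_k(x)=s^{d/4}\prod_l\psi_{k_l}(\sqrt s\,x_l)$. These functions are orthonormal and bounded by one. Set

$$t=\frac{1-s}{1+s},\qquad\rho_m^2=\frac{2m}s,\qquad\text{so that}\qquad t^{-m}=e^{\rho_m^2/c_\zeta}.$$

The kernel $\int\varphi(x-\vartheta)\varphi(y-\vartheta)G(d\vartheta)$ is proportional to

$$\exp\Big(-\frac{(1+s^2)(\|x\|^2+\|y\|^2)-2(1-s^2)\langle x,y\rangle}4\Big).$$

By Mehler's formula, it equals $c_0\sum_kt^{|k|}e_k(x)e_k(y)$ for a constant $c_0>0$.

Next, apply Mehler's formula on the diagonal with parameter $(1-\gamma)/(1+\gamma)$. For $|k|\le m$, it gives

$$e_k(x)^2\le C\exp\big(2m\,\mathrm{artanh}\,\gamma-\gamma s\|x\|^2\big).$$

Choose $\gamma>0$ with $\mathrm{artanh}\,\gamma\le(1+\eta)\gamma$. For $\|x\|\ge(1+\eta)\rho_m$, the exponent is at most $-\gamma s\eta\|x\|^2/(1+\eta)$. Hence

$$\int_{\|x\|>(1+\eta)\rho_m}|e_k|\le Ce^{-cm}\quad(|k|\le m),\qquad\|e_k\|_1\le C(1+|k|)^{d/2}.\tag{11}$$

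For bounded $p$, the second bound justifies termwise integration of the kernel expansion, and we obtain

$$\|\varphi*p\|_{L^2(G)}^2=c_0\sum_kt^{|k|}\langle p,e_k\rangle^2.\tag{12}$$

*Step 2: Converse.* Let $m$ be the largest multiple of $4$ such that $R=(1+\eta)\rho_m$ satisfies $R^2\le(1-\eta)M_v^2$. Then $m\asymp M_v^2\to\infty$ and $m\le N^{o(1)}$.

Consider the functions $\psi(x)=P(\|x\|^2)e^{-s\|x\|^2/4}$ with $\deg P\le m/4$. Their Fourier transforms are exactly the functions $\tilde P(y)e^{-y/2}$, where $y=2\|\varsigma\|^2/s$ at frequency $\varsigma$ and $\deg\tilde P\le m/4$. By Plancherel's theorem,

$$\frac{\|\nabla\psi\|_2^2}{\|\psi\|_2^2}=\frac s2\cdot\frac{\int_0^\infty y\,\tilde P(y)^2\,y^{d/2-1}e^{-y}dy}{\int_0^\infty\tilde P(y)^2\,y^{d/2-1}e^{-y}dy}.$$

By Gauss quadrature, the minimum of the last ratio is the smallest zero of the Laguerre polynomial $L^{(d/2-1)}_{m/4+1}$. This zero is $(1+o(1))j^2/m$, by the Mehler–Heine formula [26, Thm. 8.1.3]. Take a minimizer with $\|\psi\|_2=1$ and set $f=\psi^2$. Then

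$$I(f)=4\|\nabla\psi\|_2^2=(1+o(1))\frac{4j^2}{\rho_m^2}=(1+o(1))\frac{(1+\eta)^2}{1-\eta}\,\Gamma^\star(v).$$

The density $f$ is a polynomial of degree at most $m$ times $e^{-s\|x\|^2/2}$. Hence $f=\sum_{|k|\le m}f_ke_k$, with $|f_k|\le\|e_k\|_\infty\le1$. By the kernel expansion, $f$ is generated, in the sense of Lemma 3, by

$$w=\sum_{|k|\le m}\frac{f_k}{c_0t^{|k|}}\,\varphi*e_k.$$

By (12), $\|w\|_{L^2(G)}^2\le Cm^de^{\rho_m^2/c_\zeta}$. Since $v\le e^{-M_v^2/c_\zeta}$, it follows that $\sqrt v\,\|w\|_{L^2(G)}\le Ce^{-cm}$.

Let $f'$ be $f$ conditioned on $\{\|x\|\le R\}$. By (11), $\|f-f'\|_1\le Ce^{-cm}$, and $f'\le Cm^d$. Apply criterion (10) to $f'$, with

$$U(x)=\frac{\sigma_t^2}{\kappa^2}\,x,\qquad\tilde f(x)=\Big(\frac{\sigma_t^2}{\kappa^2}\Big)^df'(U(x)).$$

Here $\tilde f\le N^{o(1)}$, and $\|x\|\le\kappa^2R/\sigma_t^2$ on its support. The bracket in (10) is thus at most

$$o(\ell)+\frac{\kappa^2R^2}{2\sigma_t^4}+\frac{\alpha\sigma_u^2R^2}{2\sigma_t^4}\le o(\ell)+\alpha(1-\eta)\ell.$$

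So (10) holds with $\alpha=1+\eta/2$ for large $N$, and $\mathcal D(f)\le C(N^{-c}+e^{-cm})$.

Both error terms in (6) are now $o(1/m)=o(\Gamma^\star(v))$. Letting $\eta\to0$ proves (a).

*Step 3: Achievability.* If the minimum in (7) is attained by its second term, Theorem 1 and (4) suffice. Otherwise $v>0$, and we run only the first round of Algorithm 1, which is $\sigma_u$-private.

Given $\theta$, we have $u_n\sim\mathcal N(\theta_n-\bar\theta,\sigma_*^2I_d)$ with $\sigma_*^2=\tau^2+(1+\sigma_1^2)/N\to1$. Thus $u_n/\sigma_*$ follows model (1) with center zero and heterogeneity $\zeta_N=\zeta\sqrt{1-1/N}/\sigma_*\to\zeta$. In the rest of this step, the objects of Step 1 are formed with $\zeta_N$ in place of $\zeta$. The constants there are uniform for $\zeta_N$ near $\zeta$.

Let $m$ be the smallest integer with $t^m\le v^{1+\eta}$. Define

$$p_0(x)=\mathbf 1\{\|x\|>(1+\eta)\rho_m\},\qquad p=p_0-\sum_{|k|\le m}\langle p_0,e_k\rangle e_k.$$

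By (11), $\iota=\|p-p_0\|_\infty\to0$. The coefficients of $p$ with $|k|\le m$ vanish, so (11) and (12) give

$$\|\varphi*p\|_{L^2(G)}^2\le Cm^{2d}t^m=o(v).\tag{13}$$

Apply Lemma 1 with $A=(1+\eta)\sigma_*\rho_m$, and use the output rule of Algorithm 1 with

$$S_n=g-(g+B)\big(p(u_n/\sigma_*)+\iota\big).$$

Since $p+\iota\ge p_0$, we have $S_n\le H(u_n)$. The output is therefore well defined, and it is stable as before. Identity (8) still holds. Hence $R_n(\theta)$ equals a constant common to all clients plus

$$\tau^4(g+B)\,(\varphi*p)\big((\theta_n-\bar\theta)/\sigma_*\big).$$

By (13), $V=o(v)$ and $\Gamma=(1-o(1))g-d/\sigma_1^2$. Finally, $g\sim(1+\eta)^{-5}\Gamma^\star(v)$ and $d/\sigma_1^2=o(\Gamma_0)=o(\Gamma^\star(v))$. Choosing $\eta$ small proves (b). ∎

### G. Proof of Theorem 4

(a) Fix a configuration and a finitely supported prior $\pi$ with local Bayes risk $R_\pi$. Independently for each client, replace its distribution with probability $p$ by a draw from $\pi$. Include the replacement indicator in $W_i$, and let $\xi_i$ be this indicator divided by $p$. Write $F_n$ for the realized loss of client $n$.

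A replaced client could simulate all other parties by itself, so $\mathbb E[\xi_iF_i]\ge R_\pi$. The definition of $\Delta$ gives $\mathbb E[\xi_iF_n]\ge R_\pi-\Delta$. By Lemma 2(a) and $0\le F_n\le1$,

$$\mathbb EF_n\ge\mathbb E[\bar\Lambda_nF_n]-\tfrac12\mathbb E|\bar\Lambda_n-1|\ge R_\pi-\Delta-\tfrac12\mathbb E|\bar\Lambda_n-1|.$$

Group privacy over the $b$ records of client $i$ shows that, for every set $E$ of transcripts,

$$\mathbb P(\Pi\in E\mid i\text{ is replaced})\le e^{b\epsilon}\,\mathbb P(\Pi\in E)+be^{b\epsilon}\delta.$$

Taking $E=\{\Lambda_i>e^{b\epsilon}\}$ gives $\beta\le be^{b\epsilon}\delta$ for $L=e^{b\epsilon}$. Apply Lemma 2(b), let $p\to0$, and take the supremum over $\pi$.

(b) Put $k_0=\lceil\epsilon^{-1}\ln(1/\delta)\rceil$. Let $C_n$ be the number of unused records that client $n$ classifies correctly. The client uploads $y_n=C_n-z_n$, where $z_n\in\{0,\dots,2k_0\}$ has probabilities proportional to $e^{-\epsilon|z_n-k_0|}$.

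A unit shift changes these probabilities by a factor of at most $e^\epsilon$, except at one endpoint of mass at most $\delta$. The upload is thus $(\epsilon,\delta)$-DP for the unused records. For the other records it is post-processing.

Let $C_n'$ be one plus the number of correct answers on the first $b'-1$ unused records. Define

$$\phi_n(k)=\Big(\min\Big\{k-z_n,\ \min_{i\ne n}y_i\Big\}\Big)_+\in[0,k].$$

Client $n$ uses its classifier with probability $\phi_n(C_n')/C_n'$ and abstains otherwise.

Condition on the classifiers, on $z_n$, and on $(y_i)_{i\ne n}$. Then $C_n\sim\mathrm{Bin}(b',\mu_n)$, and

$$k\,\mathbb P(C_n=k)=b'\mu_n\,\mathbb P(C_n'=k)\qquad(k\ge1).$$

Since $\phi_n(0)=0$, the expected accuracy of client $n$ is

$$\mathbb E\Big[\mu_n\frac{\phi_n(C_n')}{C_n'}\Big]=\frac{\mathbb E\phi_n(C_n)}{b'}=\frac{\mathbb E(\min_iy_i)_+}{b'},$$

which does not depend on $n$. Hoeffding's lemma gives $\mathbb E\max_i(\mu_i-C_i/b')\le\sqrt{\ln N/(2b')}$. Together with $z_i\le2k_0$, this proves the bound. ∎
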